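# The tail barrier for uniformly ergodic MCMC: a sharp threshold for perturbed poly-t targets

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Diffeomorphic Contraction Sampler of Brešar and Mijatović is uniformly ergodic when the target density on $\mathbb R^d$ is $O(|x|^{-d-\beta})$ for some $\beta>0$. We determine how far this condition can be relaxed by algorithms with local access to the target. The dimension is fixed, and the targets are the small linear and smooth perturbations of an arbitrary poly-t density. Let $|x|^{-\alpha}$ be the slowest decay of that density along a ray.

If $\alpha<d$, as for three independent Cauchy variables, every reversible sampler with bounded cost per step needs order $\log R$ steps to mix from distance $R$ on some target in the class. The same holds without reversibility for samplers that are exact on all smooth targets. The order $\log R$ is attained. If $\alpha\ge d$, a tuning-free Metropolis–Hastings algorithm is uniformly ergodic. This includes $\alpha=d$, where no single diffeomorphism gives bounded pull-backs on the class. For every $\alpha$, a non-reversible sampler of bounded cost, designed for the class, is uniformly ergodic.

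## 1. Introduction

Returning from the tails is a central difficulty for Markov chain Monte Carlo (MCMC) with heavy-tailed targets. Uniform ergodicity removes it, since the mixing time is then bounded over all starting points. Three recent algorithms achieve this under successively weaker bounds on the target density $\pi$. The stereographic sampler [22] requires $\pi(x)=O(|x|^{-2d})$ and the sub-Cauchy sampler [10] requires $\pi(x)=O(|x|^{-d-1})$. The Diffeomorphic Contraction Sampler (DCS) [2, Thm 3.1] requires only
$$\limsup_{|x|\to\infty}\pi(x)|x|^{d+\beta}<\infty\quad\text{for some }\beta>0.\tag{A-$\beta$}$$

These conditions are often described in terms of moments. On that reading, (A-$\beta$) leaves almost nothing to improve. But it is a pointwise condition, and it excludes common targets with many moments. A product of $d$ Student-t densities with $p$ degrees of freedom decays like $|x|^{-p-1}$ along the axes. It violates (A-$\beta$) as soon as $d\ge p+1$. In particular, the independent Cauchy priors of [9] violate it for every $d\ge2$.

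We ask whether a better algorithm could push the exponent below $d$. We answer this for the class $\mathcal N$ of small linear and smooth perturbations of any given poly-t density, in fixed dimension. Algorithms access the target through local queries. The answer depends only on the slowest decay exponent $\alpha$ along a ray.

**(I) A lower bound for $\alpha<d$.** Consider a sampler making boundedly many queries per step. Suppose it is reversible on $\mathcal N$, or that it leaves every smooth target invariant. Then its mixing time from distance $R$ is at least of order $\log R$ for some target in $\mathcal N$ (Theorem 3.1 and Corollary 3.2). This holds with derivatives of all orders available and with arbitrarily small perturbations.

**(II) Uniform ergodicity for $\alpha\ge d$.** One reversible algorithm, with no tuning parameters and ten density evaluations per step, is uniformly ergodic whenever $\alpha\ge d$ (Theorem 3.6). It also covers every positive continuous density satisfying (A-$\beta$). So for these classes and samplers, (A-$\beta$) can be improved to $\beta=0$ and no further.

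**(III) Sharpness and the role of reversibility.** For every $\alpha$, a reversible sampler mixes on $\mathcal N$ in $O(\log R)$ steps. A non-reversible sampler of bounded cost, designed for $\mathcal N$, mixes in $O(1)$ steps (Theorem 3.7). Thus for $\alpha<d$ the gap between the best reversible and the best non-reversible sampler is unbounded in $R$.

Section 2 sets out the model and the algorithms. Section 3 states the results and relates them to earlier work. Section 4 lists open problems. Appendix A contains the proofs.

## 2. Black-box Markov chain Monte Carlo framework

### 2.1. Targets

Fix $d\ge2$ and write $B(r)=\{x\in\mathbb R^d:|x|<r\}$. A *potential* is a continuous function $V$ with $e^{-V}$ integrable. We write $\nu_V$ for the probability measure with density proportional to $e^{-V}$.

A *poly-t potential* [7] is a potential of the form
$$U(x)=\sum_{i=1}^M\frac{s_i}{2}\log\bigl(1+|A_ix-b_i|^2\bigr),$$
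where $s_i>0$ and the $A_i$ are matrices with $d$ columns and non-zero rows. Its *ridge exponent* is
$$\alpha=\min_{|v|=1}\ \sum_{i:\,A_iv\ne0}s_i .\tag{1}$$
By Lemma A.1, $\sup_{|x|=r}e^{-U(x)}\asymp r^{-\alpha}$ for $r\ge1$. Hence (A-$\beta$) holds if and only if $\alpha>d$.

Independent Cauchy variables have $\alpha=2$. Linear regression with $n$ observations, Cauchy errors and independent Cauchy priors has $\alpha<d$ whenever $d>2n+2$. To see this, take $v$ in the kernel of the design matrix, supported on $n+1$ coordinates.

Fix any $\delta\in(0,1/2]$ and $k\in\mathbb N$, and define
$$\mathcal N=\bigl\{U\circ T+\xi:\ T\in\mathbb R^{d\times d},\ \|T-\mathrm{Id}\|\le\delta,\ \xi\in C^\infty,\ \|\xi\|_{C^k}\le\delta\bigr\}.$$
Here $\|\xi\|_{C^k}$ is the largest supremum norm of a partial derivative of order $0,\dots,k$. Each $U\circ T$ is a poly-t potential with the same exponent $\alpha$. Unless stated otherwise, constants $c,C>0$ depend only on $U,\delta,k$.

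### 2.2. Samplers and their cost

An *algorithm* receives a point $x$ and a random seed $\omega$. It makes adaptively chosen queries to a smooth function $V$, and a query at $y$ returns the restriction of $V$ to $y+B(1)$. In particular, one query gives all derivatives at $y$. On halting, the algorithm outputs a point. Its rules are measurable and may depend on $U,\delta,k$, but they depend on $V$ only through the queries.

Let $P_V(x,A)$ be the probability of halting with output in $A$. The algorithm is

- *exact for $V$* if $P_V$ is a Markov kernel and $\nu_VP_V=\nu_V$;
- *reversible for $V$* if, in addition, $\nu_V(dx)P_V(x,dy)$ is symmetric;
- *general-purpose* if it is exact for every smooth $V$ that equals the Cauchy potential $U_*(x)=\frac{d+1}2\log(1+|x|^2)$ outside a compact set.

A *sampler* iterates an algorithm with independent seeds. Any fixed number of its steps forms an algorithm that inherits these three properties. A sampler has *bounded cost* if the number of queries per step is bounded over $x$, $\omega$ and $V\in\mathcal N$. It has *bounded mean cost* if, for each $V\in\mathcal N$, the expected number is bounded in $x$.

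Many standard samplers are general-purpose with bounded cost. Examples are random walk Metropolis, MALA, HMC and NUTS with a cap on the number of leapfrog steps, the samplers of [10, 22], and DCS with the Ball Walk.

Define the mixing time from distance $R$ by
$$\tau_V(R)=\inf\Bigl\{n\ge0:\ \sup_{|x|\le R}\|P_V^n(x,\cdot)-\nu_V\|_{\rm TV}\le\tfrac14\Bigr\}.$$
An exact sampler is uniformly ergodic if and only if $\sup_R\tau_V(R)<\infty$.

### 2.3. A sampler for the critical exponent

Write $\langle x\rangle=2+|x|$. Let $g$ be the probability density proportional to $\langle x\rangle^{-d}(\log\langle x\rangle)^{-2}$. For a unit vector $e$, set
$$h(y)=V(y)-d\log\langle y\rangle,\qquad D_e(y)=\langle y\rangle^{\,h(y)/\max\{1,\,h(|y|e)\}} .$$
The quantity $D_e(y)$ serves as an estimate of the distance from $y$ to a ridge.

Let $q_e(y_0,y_1,x)$ be the joint density of the draws
$$y_0\sim g,\qquad y_1\sim N(y_0,D_e(y_0)^2\,\mathrm{Id}),\qquad x\sim N(y_1,D_e(y_1)^2\,\mathrm{Id}).$$
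With $r=\langle x\rangle$, define the backward probability density
$$b(y_0,y_1\mid x)=\frac{c_d}{(\log r)^2}\,\frac{\mathbf 1\{r^{1/5}\le|y_1-x|\le r^{2/5}\}}{|y_1-x|^{d}}\,\frac{\mathbf 1\{r^{3/5}\le|y_0-y_1|\le r^{4/5}\}}{|y_0-y_1|^{d}},$$
where $c_d$ depends only on $d$. The weight of a triple $(y_0,y_1,x)$ is
$$W_e=e^{-V(x)}\,b(y_0,y_1\mid x)/q_e(y_0,y_1,x).$$

**Algorithm (Ridge).** From the current state $x$, choose one of two moves with equal probability.

1. Make an independence Metropolis–Hastings step with proposal $g$.
2. Draw $e$ uniformly on the sphere, $(y_0,y_1)\sim b(\cdot\mid x)$ and, independently, $(y_0',y_1',x')\sim q_e$. Move to $x'$ with probability $\min\{1,W_e'/W_e\}$, where $W_e'$ is the weight of the primed triple.

### 2.4. Two samplers on a tree

Fix an odd integer $\lambda\ge3$ and an integer $L\ge1$. Write $x=[x]+u$ with $[x]\in\mathbb Z^d$ and $u\in[-\frac12,\frac12)^d$. The *children* of $x$ are the $\lambda^d$ points
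$$\lambda[x]+w+u,\qquad w\in\mathbb Z^d,\ |w|_\infty\le(\lambda-1)/2.$$
Every point is a child of exactly one point, its *parent*. Let $Q_0=\{x:|[x]|_\infty\le L\}$, and let $Q_1\supset Q_0$ be the cube formed by the children of points of $Q_0$.

The *core step* does nothing outside $Q_1$. Inside $Q_1$, it is a Metropolis step with proposal uniform on $Q_1$.

**Algorithm (Tree).** Join each point outside $Q_1$ to its parent by an edge. With probability $1/2$, make a core step. Otherwise propose each neighbour $y$ of $x$ with probability $1/(\lambda^d+1)$, holding with the remaining probability. Accept with probability $\min\{1,e^{V(x)-V(y)}\}$.

The next algorithm is defined when
$$\sum_{y\text{ child of }x}e^{-V(y)}\le\tfrac12e^{-V(x)}\qquad\text{for all }x\notin Q_0.\tag{Dil}$$

**Algorithm (Reset).**

1. If $x\notin Q_0$, move to the child $y$ with probability $e^{V(x)-V(y)}$.
2. If no move was made, *reset*: move to a point $y\in Q_1\cap(x+\mathbb Z^d)$, chosen with probability proportional to $e^{-V(y)}$.
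3. Make a core step.

## 3. Convergence theory

### 3.1. The barrier below exponent $d$

The following two results are proved in Appendix A.2.

**Theorem 3.1** (Cost of returning from the tails). *Let $U$ be a poly-t potential with $\alpha<d$, and put $\gamma=(d-\alpha)/4$. There exist $c\in(0,1]$, $C>0$, a random potential $V\in\mathcal N$ and, for each $R\ge2$, a random point $X_0$ with $|X_0|\le3R$, such that the following holds. Consider any algorithm that*

*(a) is general-purpose, or*

*(b) is reversible, and makes at most $c\log R$ queries, for every potential in $\mathcal N$.*

*Run it on $V$ from $X_0$. The probability that it halts within $c\log R$ queries at a point of $B(R^{\gamma/d})$ is at most $CR^{-\gamma}$.*

**Corollary 3.2** (Failure of uniform ergodicity). *Let $\alpha<d$. Consider a sampler that is general-purpose with bounded mean cost, or reversible on $\mathcal N$ with bounded cost. For the random $V$ of Theorem 3.1,*
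$$\liminf_{R\to\infty}\frac{\tau_V(R)}{\log R}>0\qquad\text{almost surely.}$$

**Remark 3.3.** Part (a) also applies to chains with a momentum or direction variable, provided that the invariant law is $\nu_V\otimes\mu$ with $\mu$ independent of $V$. One draws the initial auxiliary variable from $\mu$ as part of the seed. A preliminary tuning phase, such as the variational step of DCS, can likewise be counted as part of the algorithm. The theorem does not cover unadjusted chains, adaptation that breaks invariance, or non-local oracles such as exact sampling along a whole line.

**Remark 3.4.** The perturbation $\xi$ is essential in our model, because a single query determines an analytic potential. The theorem says that uniform ergodicity cannot survive an arbitrarily small smooth departure from the parametric form.

**Remark 3.5.** The proof uses only two properties of the potential $U$: the representation (4) below, and the bound $U(Rv)\le\alpha\log R+C$ along one ray. The function $-\log F$, for a Student distribution function $F$, satisfies the derivative bounds in (4). So the lower bound also holds for perturbations of robit regression posteriors with independent Student-t priors with $p<d-1$ degrees of freedom, when one covariate separates the data. The robit example in [10, §4.2] is of this kind.

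### 3.2. Matching upper bounds

The next theorems are proved in Appendices A.3 and A.4.

**Theorem 3.6** (The critical exponent). *Algorithm (Ridge) is reversible for every potential and evaluates it at most ten times per step. It is uniformly ergodic for $V$ in each of the following cases:*

*(i) $V-U$ is bounded for some poly-t potential $U$ with $\alpha\ge d$;*

*(ii) $e^{-V}$ satisfies (A-$\beta$).*

*In particular, it is uniformly ergodic for every $V\in\mathcal N$ when $\alpha\ge d$. In contrast, if $\alpha\le d$, there is no $C^1$-diffeomorphism $F:B(1)\to\mathbb R^d$ for which the pull-back $e^{-V\circ F}|\det DF|$ is bounded for each $V\in\mathcal N$.*

**Theorem 3.7** (Arbitrary exponents). *For every poly-t potential $U$ there are $\lambda$ and $L$ such that (Dil) holds for all $V\in\mathcal N$. With these parameters:*

*(a) Algorithm (Tree) is reversible for every potential and uses at most two evaluations per step. It satisfies $\tau_V(R)\le C\log R$ for all $V\in\mathcal N$ and $R\ge2$.*

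*(b) Algorithm (Reset) has bounded cost and is exact on $\mathcal N$. There is $\rho<1$ such that $\|P_V^n(x,\cdot)-\nu_V\|_{\rm TV}\le\rho^n$ for all $V\in\mathcal N$, $x\in\mathbb R^d$ and $n\in\mathbb N$.*

Together, these results give the best growth of $\tau_V(R)$ that a bounded-cost sampler can guarantee for each $V\in\mathcal N$.

| Sampler | $\alpha>d$ | $\alpha=d$ | $\alpha<d$ |
|---|---|---|---|
| Reversible on $\mathcal N$ | $O(1)$, by [2] | $O(1)$ | $\Theta(\log R)$ |
| General-purpose | $O(1)$, by [2] | $O(1)$ | $\Theta(\log R)$ |
| Exact on $\mathcal N$ | $O(1)$, by [2] | $O(1)$ | $O(1)$ |

**Remark 3.8.** Targets in $\mathcal N$ can even be sampled perfectly at finite mean cost. Draw $x$ uniformly on $Q_1$ and keep it with probability $e^{-V(x)-\delta}$, restarting otherwise. At each point $x$ reached, output it with probability $1/2$, move to the child $y$ with probability $e^{V(x)-V(y)}$ if $x\notin Q_0$, and otherwise restart. Each attempt reaches $y$ with density proportional to $e^{-V(y)}$.

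So Theorem 3.1 does not come from mass that is hard to find. The example also shows that bounded mean cost would not suffice in the reversible half of Corollary 3.2.

### 3.3. Related literature

Mengersen and Tweedie [15] showed that an independence sampler is uniformly ergodic exactly when a multiple of its proposal density dominates the target. The criteria in [2, 10, 22] also rest on a fixed envelope. They strengthen the geometric ergodicity obtained by transformation in [12]. Later work studies dimension dependence [16] and adaptive tuning [19] of the spherical samplers. To our knowledge, (A-$\beta$) was the weakest sufficient decay exponent in this line of work.

The lower bounds in [3, 4, 11] concern particular algorithms or families of kernels. Query lower bounds such as [6] apply to all algorithms, but they bound the cost of producing a sample. By Remark 3.8, that cost is bounded on $\mathcal N$. The limits on non-reversible acceleration in [5, 8] compare a lift with the process being lifted. Our separation compares the best samplers of each kind under the same oracle.

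Several ingredients are borrowed.

- Algorithm (Reset) is a tree version of the winning streak chain, which mixes much faster than its time reversal [14]. Balancing local motion by regeneration is also the principle of [20].
- The forward and backward paths in Algorithm (Ridge) follow the auxiliary-variable constructions of [17, 18].
- Moves that change the scale multiplicatively are a known remedy for heavy tails; see, for example, [13].
- The random marking in Lemma A.4 resembles the tree priors of universal coding [21], and the counting that follows it is Kraft's inequality.

## 4. Conclusion and open problems

For perturbed poly-t targets and bounded-cost samplers that are reversible or general-purpose, uniform ergodicity is possible exactly when $\alpha\ge d$. The exponent in the theorem for DCS is therefore optimal apart from the endpoint.

All our results are for fixed $d$, and the algorithms were built to establish sharpness. The cost of Algorithm (Reset) is exponential in $d$, and we prove no polynomial dependence on $d$ for the other two. Can a reset sampler have cost and mixing time polynomial in $d$ on perturbed Student products? What is the best constant in front of $\log R$? Does the threshold persist for curved ridges and funnels?

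## Appendix A. Proofs

### A.1. Two estimates for poly-t densities

Put $G(x)=\prod_i(1+|A_ix|)^{-s_i}$, so that $e^{-U}\asymp G$. For a set $I$ of indices, write $s(I)=\sum_{i\in I}s_i$ and $Z_I=\bigcap_{i\in I}\ker A_i$, with $Z_\emptyset=\mathbb R^d$. Let $S=\sum_is_i$. Since $G\ge c\langle x\rangle^{-S}$ and $G$ is integrable, $S>d$. Note also that $U\ge0$ and that $U$ is Lipschitz.

**Lemma A.1.** *If $v$ attains the minimum in (1), then $U(Rv)\le\alpha\log R+C$ for $R\ge1$. There is $\kappa>0$ such that, for $|x|\ge1$ and $I=\{i:|A_ix|\le\kappa|x|\}$,*
$$s(I^c)\ge\alpha,\qquad e^{-U(x)}\le C|x|^{-s(I^c)}\prod_{i\in I}(1+|A_ix|)^{-s_i}.\tag{2}$$

*Proof.* The first claim is immediate. Choose $\kappa$ so that $\max_{i\in J}|A_ix|>\kappa|x|$ for all $x\ne0$ and all $J$ with $Z_J=\{0\}$. Then $Z_I$ contains a unit vector $v'$. Every $i$ with $A_iv'\neq0$ lies in $I^c$, so $s(I^c)\ge\alpha$. The last bound follows from $e^{-U}\asymp G$. ∎

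**Lemma A.2.** *Let $\varrho=2\sqrt d$. There are $C_1,C$ such that, for all $|x|>C_1$ and $\lambda\ge1$,*
$$\int_{\lambda(x+B(\varrho))}e^{-U}\le Ce^{-U(x)}\int_{|y|\ge\lambda\varrho}e^{-U(y)}\,dy .$$

*Proof.* Put $H=1+2\varrho\max_i\|A_i\|$ and $I=\{i:|A_ix|\le H\}$. Let $x_\perp$ be the projection of $x$ onto $Z_I^\perp$. The map $(A_i)_{i\in I}$ is injective on $Z_I^\perp$, and there are finitely many sets $I$. Hence $|x_\perp|\le C_1$ for a constant $C_1$.

If $|x|>C_1$, then $Z_I$ contains a unit vector $e$. Set $x'=x_\perp+2\varrho e$. Then $2\varrho\le|x'|\le C_1+2\varrho$, and $A_ix'=A_ix$ for $i\in I$. For $|u|\le\varrho$ and every $i$,
$$1+\lambda|A_i(x+u)|\ge c\,(1+|A_ix|)\bigl(1+\lambda|A_i(x'+u)|\bigr).\tag{3}$$
For $i\in I$ this holds because $|A_ix|\le H$. For $i\notin I$, the left side is at least $\lambda(1+|A_ix|)/4$, and the last factor is at most $C\lambda$.

By (3), $G(\lambda(x+u))\le CG(x)\,G(\lambda(x'+u))$. Integrate over $u$ and use $|x'+u|\ge\varrho$. ∎

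### A.2. Proofs of Theorem 3.1 and Corollary 3.2

We tilt the ridge by a random vector $a$ and round the tilt locally, so that a query at a given distance from the ridge reveals it only to a matching precision. We then construct one random landscape, independent of $a$, that reproduces almost any short run with probability at least $R^{-2\gamma}$. There are about $R^d$ possible locations for the starting region, each with mass about $R^{-\alpha}$. If the algorithm returned quickly from all of them, it would send more mass into the centre than the centre holds.

**Step 1: a random ridge.** Let $\ell_j(x)=n_j\cdot x-c_j$, $j=1,\dots,N$, list the coordinates of the maps $A_ix-b_i$. Then $n_j\ne0$ and
$$U=\Psi(\ell_1,\dots,\ell_N),\qquad\Psi\ge0,\qquad|\partial_j\partial^\iota\Psi(w)|\le\frac{C_\iota}{1+|w_j|}\tag{4}$$
for every $j$ and every multi-index $\iota$.

Let $v$ attain the minimum in (1). For $\theta\in\mathbb R^N$, define
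$$U_\theta(x)=\Psi\bigl((\ell_j(x)-\theta_j\,v\cdot x)_{j\le N}\bigr).$$
Let $a$ be uniform on the centred ball of radius $\min\{\delta,1/\max_j|n_j|\}$. Put $T_ax=x-(v\cdot x)a$ and $\theta_j(a)=n_j\cdot a$. Then $\|T_a-\mathrm{Id}\|\le\delta$ and $U\circ T_a=U_{\theta(a)}$. Each $\theta_j(a)$ lies in $[-1,1]$ and has a bounded density.

Let $E_a=\{x:|T_ax-Rv|\le1\}$. This set has volume at least $c$, and its points satisfy $|x|\le2(R+1)\le3R$. Given $a$, let $X_0$ be uniform on $E_a$.

If $x\in E_a$, then $(v\cdot x)(1-v\cdot a)\ge R-1$, so $v\cdot x\ge R/3$. For fixed $x$, the set of $a$ with $x\in E_a$ therefore lies in a ball of radius $3/R$. Hence
$$\mathbb P(x\in E_a)\le CR^{-d}\qquad\text{for every }x\in\mathbb R^d.\tag{5}$$

**Step 2: local rounding.** Take a smooth $\varphi\ge0$, supported in $(-1,1)^d$, with $\sum_{z\in\mathbb Z^d}\varphi(x-z)=1$. Call the points of $\mathbb Z^d$ *sites*. A *configuration* $\vartheta:\mathbb Z^d\to\mathbb R^N$ defines a smooth non-negative function
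$$V[\vartheta](x)=\sum_z\varphi(x-z)\,U_{\vartheta(z)}(x).$$

Let $\sigma_j(z)$ be the point of $[-2,2]$ nearest to $\ell_j(z)/(v\cdot z)$, with $\sigma_j(z)=2$ if $v\cdot z=0$. For $t\in[-1,1]$,
$$|\sigma_j(z)-t|\,|v\cdot z|\le|\ell_j(z)-t\,v\cdot z|.\tag{6}$$

A dyadic interval will mean $[i2^{-l},(i+1)2^{-l})$ with $i\in\mathbb Z$ and $l\ge0$. Call such an interval $I$ *near* $t$ if $\operatorname{dist}(t,I)<|I|$. At most three intervals of each length are near $t$.

For $t\in[-1,1]$ and $\sigma\in[-2,2]\setminus\{t\}$, let $I=I(\sigma,t)$ be the largest dyadic interval that contains $\sigma$ and is not near $t$. Either $|I|=1$, or the dyadic interval of twice the length containing $I$ is near $t$. In both cases $\operatorname{dist}(t,I)\le3|I|$, so
$$|I|\le|\sigma-t|\le4|I|.\tag{7}$$

Fix $\varepsilon\in(0,1)$. Let $\operatorname{rd}(\sigma,t)$ be $t$ rounded down to a multiple of $\varepsilon|I|$. It depends on $\sigma$ only through $I$. It belongs to the set
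$$\mathcal G_I=\{t'\in\varepsilon|I|\mathbb Z:\operatorname{dist}(t',I)\le4|I|\},$$
which has at most $10/\varepsilon$ elements.

Almost surely $\theta_j(a)\ne\sigma_j(z)$ for all $j$ and $z$, and we discard the exceptional $a$. Define
$$\vartheta^a_j(z)=\operatorname{rd}\bigl(\sigma_j(z),\theta_j(a)\bigr),\qquad V_a=V[\vartheta^a].$$

**Lemma A.3.** *If $\varepsilon$ is small enough, then $V_a\in\mathcal N$ for every $a$.*

*Proof.* Constants in this proof do not depend on $\varepsilon$. Fix a site $z$ and put
$$w_j(x)=\ell_j(x)-\theta_j(a)\,v\cdot x,\qquad w_j'(x)=\ell_j(x)-\vartheta_j^a(z)\,v\cdot x.$$
By (7), $|\vartheta^a_j(z)-\theta_j(a)|\le\varepsilon\min\{1,|\sigma_j(z)-\theta_j(a)|\}$. So the gradients of $w_j$ and $w_j'$ are bounded and differ by at most $\varepsilon$. By (6), for $|x-z|_\infty\le1$,
$$|w_j(x)-w'_j(x)|\le\varepsilon|w_j(z)|+\varepsilon\sqrt d\le C\varepsilon\,(1+|w_j(x)|).$$

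Suppose $C\varepsilon\le1/2$. Every point $\tilde w$ of the segment from $w(x)$ to $w'(x)$ then has $1+|\tilde w_j|\ge(1+|w_j(x)|)/2$. By (4) and the mean value theorem,
$$|\partial^\iota\Psi(w(x))-\partial^\iota\Psi(w'(x))|\le C\varepsilon\qquad\text{for }|\iota|\le k.$$
The derivatives of $\Psi$ of positive order are bounded. By the chain rule, $U_{\vartheta^a(z)}-U_{\theta(a)}$ thus has $C^k$ norm at most $C\varepsilon$ on $z+[-1,1]^d$. Summing against the partition of unity gives $\|V_a-U\circ T_a\|_{C^k}\le C\varepsilon$. ∎

Fix such an $\varepsilon$. The random potential of Theorem 3.1 is $V_a$. By Lemma A.1 and the Lipschitz property of $U$, there is $C_0$ with
$$V_a\le\alpha\log R+C_0\quad\text{on }E_a.\tag{8}$$

**Step 3: a landscape that imitates every $V_a$.** Call a site $z$ *regular for $a$* if $|\sigma_j(z)-\theta_j(a)|\ge R^{-2d}$ for all $j$. Since the $\theta_j(a)$ have bounded densities, a fixed site fails to be regular with probability at most $CR^{-2d}$.

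**Lemma A.4.** *There are a random configuration $\psi$ and a constant $K>1$ such that, for all $R\ge2$, every $a$ and every finite set $F$ of sites regular for $a$,*
$$\mathbb P_\psi(\psi=\vartheta^a\text{ on }F)\ge R^{-\gamma}K^{-|F|}.$$

*Proof.* Choose $\eta\in(0,1)$ with $(1-\eta)^{3N(2d+3)}\ge2^{-\gamma}$. Mark each pair $(j,I)$, with $I$ dyadic, independently with probability $\eta$. Give each pair an independent value, uniform on $\mathcal G_I$. Let $\psi_j(z)$ be the value of the marked pair $(j,I)$ with the largest $I\ni\sigma_j(z)$. Almost surely this is defined for all $j$ and $z$.

Consider the event that, for every $j$:

1. no pair $(j,I)$ with $I$ near $\theta_j(a)$ and $|I|\ge R^{-2d}/4$ is marked;
2. for every $z\in F$, the pair $\bigl(j,I(\sigma_j(z),\theta_j(a))\bigr)$ is marked and has value $\vartheta^a_j(z)$.

By (7) and regularity, the intervals in condition 2 have length at least $R^{-2d}/4$. All larger dyadic intervals containing them are near $\theta_j(a)$, and hence unmarked. So the event implies $\psi=\vartheta^a$ on $F$.

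The two conditions involve disjoint sets of pairs. Sites that give the same pair in condition 2 ask for the same value. Condition 1 involves at most $3N(2d\log_2R+3)\le3N(2d+3)\log_2R$ pairs. The event therefore has probability at least $R^{-\gamma}(\eta\varepsilon/10)^{N|F|}$. ∎

**Step 4: counting runs.** The constant $c$ in Theorem 3.1 is $c=\min\{1,\gamma/(2\cdot4^d\log K)\}$. By enlarging $C$, we may assume $c\log R\ge1$. Make the algorithm begin with an extra query at its starting point, and put $m=\lfloor c\log R\rfloor+1$. Then $K^{4^dm}\le R^\gamma$.

A query to $V[\vartheta]$ at $y$ depends only on the values of $\vartheta$ at sites with $|z-y|_\infty<2$. There are at most $4^d$ such sites, and we say that the query *reads* them.

Fix the starting point $x$ and the seed $\omega$. The *$i$-record* of $\vartheta$ is its restriction to the sites read by the first $i$ queries, or by all queries if the run halts earlier. Any configuration extending this record produces the same first $i$ answers. It therefore has the same $i$-record and leads to the same next action. In particular, for distinct $i$-records, the events that $\psi$ extends them are disjoint.

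Let $0\le i\le m$. Call an $i$-record *regular* if it is the $i$-record of some $\vartheta^a$ and all its sites are regular for that $a$. By Lemma A.4,
$$\mathbb P_\psi(\psi\text{ extends a given regular }i\text{-record})\ge R^{-2\gamma}.\tag{9}$$
Hence there are at most $R^{2\gamma}$ regular $i$-records.

Call $a$ *good for $(x,\omega)$* if the first $m$ queries to $V_a$ read only sites that are regular for $a$. If $a$ is not good, consider the first query that reads an irregular site. The preceding record is regular, and it determines that query. A union bound over the time, the record and the site gives
$$\mathbb P\bigl(a\text{ is not good for }(x,\omega)\bigr)\le Cm\,R^{2\gamma-2d}.\tag{10}$$

Write $B=B(R^{\gamma/d})$, so that $\operatorname{vol}(B)\le CR^\gamma$. Call a run *successful* if it halts within $m$ queries at a point of $B$. Since $\operatorname{vol}(E_a)$ is bounded below, it suffices to prove
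$$J:=\mathbb E_a\int_{E_a}\mathbb P_\omega(\text{the run on }V_a\text{ from }x\text{ is successful})\,dx\le CR^{-\gamma}.$$

**Step 5: reversible algorithms.** Assume (b). By (8), reversibility and $V_a\ge0$,
$$J\le CR^\alpha\,\mathbb E_a\int_{E_a}e^{-V_a(x)}P_{V_a}(x,B)\,dx\le CR^\alpha\int_B\mathbb E_a\,P_{V_a}(y,E_a)\,dy .$$
Fix $y$ and $\omega$. Every run halts within $m$ queries, so the good values of $a$ produce at most $R^{2\gamma}$ different outputs. By (5) and (10), the output lies in $E_a$ with probability at most $CR^{2\gamma-d}$. Hence $J\le CR^{\alpha+3\gamma-d}=CR^{-\gamma}$.

**Step 6: general-purpose algorithms.** Assume (a). We first show that every smooth $W\ge0$ satisfies
$$\int e^{-W(x)}P_W(x,B)\,dx\le\operatorname{vol}(B),\tag{11}$$
whether or not $e^{-W}$ is integrable.

Let $W_n=\chi_nW+(1-\chi_n)U_*$, where $\chi_n$ is smooth, compactly supported, $[0,1]$-valued and equal to $1$ on $B(n)$. For $W_n$, exactness shows that the left side of (11) equals $\int_Be^{-W_n}\le\operatorname{vol}(B)$. A halting run on $W$ inspects a bounded set, so it coincides with the run on $W_n$ for large $n$. Fatou's lemma in $(x,\omega)$ gives (11).

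Let $\Gamma$ be the set of pairs $(x,\omega)$ for which
$$\mathbb P_\psi\bigl(\text{the run on }V[\psi]\text{ is successful and }V[\psi](x)\le\alpha\log R+C_0\bigr)\ge R^{-2\gamma}.$$
Write $|\Gamma|$ for its measure under $dx\otimes\mathbb P_\omega$. By Markov's inequality, Fubini's theorem and (11),
$$|\Gamma|\le e^{C_0}R^{\alpha+2\gamma}\,\mathbb E_\psi\int e^{-V[\psi](x)}P_{V[\psi]}(x,B)\,dx\le CR^{\alpha+3\gamma}.$$

Suppose that $a$ is good for $(x,\omega)$, that $x\in E_a$, and that the run on $V_a$ is successful. Whenever $\psi$ extends the $m$-record of $\vartheta^a$, the run on $V[\psi]$ is the same. The first query is at $x$, so also $V[\psi](x)=V_a(x)$. By (8) and (9), $(x,\omega)\in\Gamma$.

Now integrate over $a$ first. Apply (5) on $\Gamma$, and apply (10) for $|x|\le3R$. This gives
$$J\le CR^{-d}|\Gamma|+CR^d\,m\,R^{2\gamma-2d}\le CR^{-\gamma},$$
because $d\ge4\gamma$ and $m\le2\log R$. This proves Theorem 3.1. ∎

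**Proof of Corollary 3.2.** Let $R_l=2^l$. Apply Theorem 3.1 to $n$ steps of the sampler. In the general-purpose case, do so for all $n\le c\log R_l$. In the reversible case, do so for all $n\le(c/q)\log R_l$, where $q\ge1$ bounds the cost.

Let $F_l(a)$ be the sum, over these $n$, of the conditional probabilities given $a$ of the event in the theorem. Then $\sum_l\mathbb EF_l\le C\sum_l l\,2^{-\gamma l}<\infty$, so $F_l(a)\to0$ almost surely.

Fix such an $a$. In the general-purpose case, let $q\ge1$ bound the mean cost on $V_a$. If $n\le(c/4q)\log R_l$, then $n$ steps use more than $c\log R_l$ queries with probability at most $1/4$. Hence
$$\mathbb P\bigl(X_n\in B(R_l^{\gamma/d})\mid a\bigr)\le\tfrac14+F_l(a),\qquad\text{whereas}\quad\nu_{V_a}\bigl(B(R_l^{\gamma/d})\bigr)\to1.$$
Thus $\tau_{V_a}(3R_l)>(c/4q)\log R_l$ for all large $l$. Since $\tau_{V_a}$ is non-decreasing, the claim follows. ∎

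### A.3. Proof of Theorem 3.6

**Reversibility and cost.** The first move is reversible. For the second, fix $e$. The unnormalised stationary flow of accepted moves has density
$$e^{-V(x)}\,b\,q_e'\,\min\{1,W_e'/W_e\}=q_e\,q_e'\,\min\{W_e,W_e'\},$$
where $q_e$ and $q_e'$ are evaluated at the unprimed and primed triples. This is symmetric in the two triples. Integrating out the auxiliary points gives detailed balance. The move evaluates $V$ at $x,y_0,y_1,|y_0|e,|y_1|e$ and at their five primed counterparts.

**Uniform ergodicity.** Here constants may depend on $V$. By Doeblin's criterion, it suffices to find a positive measurable function $f$ with $P_V(x,dx')\ge f(x')\,dx'$ for all $x$.

On any set where $e^{-V}\le C_2g$, the first move gives such a bound with $f_1=\frac12\min\{g,e^{-V}/C_2\}$. This settles case (ii). In case (i), it covers all $x$ with $e^{-V(x)}\le g(x)$ and, by continuity, any bounded set.

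It remains to treat points with $e^{-V(x)}>g(x)$ and $r=\langle x\rangle$ large. Take $I$ as in Lemma A.1. The number $s(I^c)\ge d$ takes finitely many values, so (2) forces
$$s(I^c)=d,\qquad e^{-V(x)}\le Cr^{-d},\qquad|A_ix|\le C(\log r)^{2/s_i}\quad(i\in I).$$

Choose $\kappa_1>0$ so that $\Theta=\{e:|e|=1,\ \min_i|A_ie|\ge\kappa_1\}$ has positive surface measure. Put $u_1=y_1-x$ and $u_0=y_0-y_1$. The directions of $e,u_0,u_1$ are independent and uniform. So all three lie in $\Theta$ with a positive probability that does not depend on $x$.

On this event, for $l=0,1$, we have $|y_l|\asymp r$ and
$$|A_iy_l|\asymp|u_l|\quad(i\in I),\qquad|A_iy_l|\asymp r\quad(i\notin I).$$
Indeed, $|A_ix|=o(|u_1|)$ for $i\in I$, while $|u_1|=o(|u_0|)$ and $|u_0|=o(r)$. Since $s(I)=S-d>0$, it follows that
$$h(y_l)=(S-d)\log|u_l|+O(1),\qquad h(|y_l|e)=(S-d)\log r+O(1).$$
As $0\le\log|u_l|\le\log r$, we obtain $\log D_e(y_l)=\log|u_l|+O(1)$. Each Gaussian factor in $q_e$ is therefore at least $c|u_l|^{-d}$, and
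$$q_e(y_0,y_1,x)\ge c\,r^{-d}(\log r)^{-2}|u_0|^{-d}|u_1|^{-d}\ge c\,e^{-V(x)}\,b(y_0,y_1\mid x).$$

So $W_e\le C_3$ on this event. The second move then gives the required bound with
$$f_2(x')=c\int_\Theta\iint q_e(y_0',y_1',x')\min\{1,W_e'/C_3\}\,dy_0'\,dy_1'\,de>0.$$
Take $f=\min\{f_1,f_2\}$.

**No common diffeomorphism.** Let $\alpha\le d$, and suppose that $F$ gives a bounded pull-back for each $V\in\mathcal N$. The function $g_F=|\det DF^{-1}|$ is integrable on $\mathbb R^d$. With $v$ and $T_a$ as in Step 1, we have $e^{-U\circ T_a}\le C_a\,g_F$ for every $a$. A single constant works on a set of $a$ of positive measure.

For these $a$, put $u_a=T_a^{-1}v=v+a/(1-v\cdot a)$. Lemma A.1 gives $g_F(ru_a)\ge cr^{-d}$ for $r\ge1$. The map $a\mapsto u_a$ is a diffeomorphism onto its image, so the directions of these $u_a$ have positive surface measure. Polar coordinates give $\int g_F=\infty$, a contradiction. ∎

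### A.4. Proof of Theorem 3.7

**Condition (Dil).** Let $V=U\circ T+\xi\in\mathcal N$. The half-open unit cubes centred at the children of $x$ are disjoint and lie in $\lambda(x+[-1,1]^d)$. Choose $L>2C_1$, so that $|Tx|>C_1$ for $x\notin Q_0$. Since $U$ is Lipschitz and $|\xi|\le\delta$, Lemma A.2 gives
$$\sum_{y\text{ child of }x}e^{-V(y)}\le C\int_{\lambda(Tx+B(\varrho))}e^{-U}\le Ce^{-V(x)}\int_{|y|\ge\lambda\varrho}e^{-U(y)}\,dy.$$
The constants do not depend on $\lambda$ or $V$, and the last integral tends to zero as $\lambda\to\infty$. So (Dil) holds on $\mathcal N$ for a large odd $\lambda$.

The oscillation of $V$ on $Q_1$ is bounded uniformly over $\mathcal N$. From any point of $Q_1$, the core step therefore dominates $\varepsilon_0\,\mathrm{Unif}(Q_1)$ for a constant $\varepsilon_0\in(0,1]$.

**Proof of (a).** The tree move is a Metropolis step with symmetric proposal on each lattice $u+\mathbb Z^d$. Integrating over $u$ shows that it is reversible for every potential. The core step is reversible too.

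Let $n(x)$ be the number of parent steps needed to reach $Q_1$ from $x$. Outside $Q_1$, a parent step multiplies $|[x]|_\infty$ by at most $2/3$. Hence $n(x)\le C\log\langle x\rangle$. Put $\Phi(x)=(3/2)^{n(x)}$.

If $x\notin Q_1$, then neither $x$ nor its parent lies in $Q_0$. By (Dil), the move to the parent is always accepted, and the acceptance probabilities of the children sum to at most $1/2$. Thus
$$\frac{P_V\Phi(x)}{\Phi(x)}\le1+\frac1{2(\lambda^d+1)}\Bigl(-\frac13+\frac14\Bigr)=1-\frac1{24(\lambda^d+1)}.$$
For $x\in Q_1$, we have $P_V\Phi(x)\le3/2$ and $P_V(x,\cdot)\ge\frac12\varepsilon_0\,\mathrm{Unif}(Q_1)$.

We use the following standard result [1, Thm 1.1]. Let $\Phi\ge1$ satisfy $P\Phi\le\lambda_0\Phi$ off a set $Q$, with $\lambda_0<1$, and $P\Phi\le K_0$ on $Q$. Suppose that $P(x,\cdot)\ge\varepsilon_1\mu$ for $x\in Q$, where $\varepsilon_1>0$ and $\mu$ is a probability measure on $Q$. Then $P$ has a unique invariant law $\nu$, and $\|P^n(x,\cdot)-\nu\|_{\rm TV}\le C\Phi(x)\rho^n$. The constants $C$ and $\rho<1$ depend only on $\lambda_0,K_0,\varepsilon_1$.

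Since $\log\Phi(x)\le C\log\langle x\rangle$, this gives $\tau_V(R)\le C\log R$.

**Proof of (b).** A step evaluates $V$ at $x$, at its $\lambda^d$ children, on the finite set $Q_1\cap(x+\mathbb Z^d)$, and at one further point. So the cost is bounded.

Steps 1 and 2 preserve each lattice $u+\mathbb Z^d$. Give each of its points $x$ the mass $e^{-V(x)}$. The total mass is finite for almost every $u$. A point $y\notin Q_1$ receives mass only from its parent $x\notin Q_0$, and it receives
$$e^{-V(x)}e^{V(x)-V(y)}=e^{-V(y)}.$$
Step 1 never moves into $Q_1$. By conservation of mass, the total mass that is reset equals the sum of $e^{-V(y)}$ over $y\in Q_1\cap(u+\mathbb Z^d)$. Step 2 distributes it in proportion to $e^{-V(y)}$. So steps 1 and 2 together preserve $\nu_V$, and so does the core step.

By (Dil), a reset occurs with probability at least $1/2$ from every state. Hence $P_V(x,\cdot)\ge\frac12\varepsilon_0\,\mathrm{Unif}(Q_1)$ for all $x$. Doeblin's criterion gives the claim with $\rho=1-\varepsilon_0/2$. ∎
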